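# Online Regret Bounds for Markov Decision Processes with a Given Transition Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regret in a deterministic Markov decision process whose transition graph is given, rather than chosen to be as hard as possible. Our main result concerns balanced graphs of bounded degree with at least two actions per state. Every such graph is as hard as a bandit with one arm per edge: its minimax regret is $\sqrt{|A|T}$ up to logarithmic factors, however long its cycles are. The degree bound cannot be dropped. On diamond graphs, which are balanced and have average degree below three, we obtain regret $O(\sqrt{|A|^{1-\beta}T})$ for a constant $\beta>0$. For logarithmic regret we treat all graphs. Up to a factor $O(\log|S|)$, the optimal coefficient of $\log T/\Delta$ is determined by the sum, over all edges, of the reciprocal length of the shortest cycle through the edge.

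*Key words:* Markov decision process, minimax regret, Eulerian digraph, permanent

## 1. Introduction

A Markov decision process (MDP) with deterministic transitions is a digraph, with state set $S$ and edge set $A$, whose edges pay random rewards. Ortner [1] showed that his algorithm UCycle has regret $O(|A|\log T/\Delta)$ after $T$ steps, apart from travel costs, where $\Delta$ is the gap between the best and the second-best cycle mean. His bounds also give $O(\sqrt{|A|T\log T})$. These are the rates of a bandit with $|A|$ arms.

The lower bounds in [1] use one particular graph, in which every arm is a loop. They say little about the graph that a learner actually faces. If all cycles have length at least $\ell$, then at most $|A|/\ell$ of them are disjoint, and treating cycles as arms gives no more than $\sqrt{|A|T/\ell}$. We therefore ask on which graphs the analogy with bandits is correct, and give three answers.

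First, the logarithmic rate is governed by
$$\gamma:=\sum_{a\in A}\frac1{g(a)},$$
where $g(a)$ is the length of a shortest cycle through $a$. On every graph the coefficient of $\log T/\Delta$ is $O(\gamma)$ and $\Omega((\gamma-1)/\log(2|S|))$ (Theorems 2 and 3). In this regime, long cycles make learning much easier.

Our main result is that long cycles give no such help in the minimax regime. Call a graph *balanced* if every state has as many incoming as outgoing edges. Every balanced graph with degrees between $2$ and a constant has minimax regret
$$\tilde\Theta\big(\sqrt{|A|T}\big)$$
(Theorem 7 and Corollary 8). This covers every system with a fixed number $k\ge2$ of actions, each of which permutes the states. The proof uses a lower bound on permanents to find disjoint cycles with many short bypasses. The rewards of these bypasses can be hidden from the learner.

Third, a few states of large degree can destroy this conclusion. On diamond graphs the minimax regret is polynomially smaller than $\sqrt{|A|T}$, and UCycle is polynomially suboptimal (Theorem 11 and Remark 12).

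For fixed rewards, Tranos and Proutiere [2] express the logarithmic lower bound as an optimization problem, which they simplify when the cycles are disjoint. Boone and Maillard [3] and Boone [4] give such a description, with a matching algorithm, for communicating MDPs. For episodic deterministic MDPs there are explicit instance-dependent bounds [5, 6] whose two sides differ by powers of the horizon. Recent variance-dependent bounds [7] are optimal over classes of MDPs. To our knowledge, none of this work determines the minimax regret of a general given graph with long cycles.

Several of our tools are borrowed. That independence reduces logarithmic regret is known for combinatorial semi-bandits [8, 9]. For cycles of equal length, the coefficient in Theorem 2 appears in [9] up to a squared logarithm. Our first algorithm is phased elimination with an optimal design, cf. [10]. Hiding a value by matching moments goes back to [11, 12], and our choice of nodes follows Špalek [13]. Estimating an optimal value more cheaply than an optimal action has been studied for contextual and linear bandits [14, 15]. The choice of a scale in Section 5 is a form of coarse differentiation, which Lee and Raghavendra [16] apply to embeddings of similar graphs.

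### 1.1. Outline

Section 2 fixes the setting and Section 3 describes an algorithm for arbitrary graphs. Section 4 proves its upper bound and the two lower bounds. Section 5 treats diamond graphs.

## 2. MDPs with a Given Transition Graph

Let $G=(S,A)$ be a strongly connected digraph with $|A|\ge2$. Loops and parallel edges are allowed, and the *degree* of a state is its number of outgoing edges. In step $t$ the learner picks an edge $a_t$ leaving the current state, moves along it, and observes a reward $r_t\in[0,1]$. As in [1], each edge has a fixed reward distribution with mean $r(a)$, and all rewards are independent.

Cycles are directed and simple. Write $\rho(C)$ for the average of $r$ on a cycle $C$ and $\rho^*$ for the largest such average. Let $\Delta$ be the least positive value of $\rho^*-\rho(C)$. The *regret* and the *pseudo-regret*,
$$R_T:=T\rho^*-\sum_{t=1}^T r_t,\qquad \bar R_T:=T\rho^*-\sum_{t=1}^T r(a_t),$$
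have the same expectation. Every walk splits into cycles and a path with fewer than $|S|$ edges, so
$$\bar R_T\ge-|S|.\tag{1}$$

The *minimax regret* $\mathcal R_T(G)$ is the infimum over learners of the supremum of $\mathbb E R_T$ over reward distributions. Learners may randomize, and they know $G$ and $T$. Knowing $G$ matters little, since it can be explored in $|S||A|$ steps [1, Proposition 2].

**Example 1.** On the torus $\mathbb Z_n^2$ with actions "right" and "up", we have $|A|=2n^2$ and $\gamma=2n$. By the results below, the logarithmic rate is that of a bandit with about $n$ arms. The minimax rate is that of a bandit with about $n^2$ arms.

## 3. An Elimination Algorithm

Set
$$w_a:=\frac{\ln T}{g(a)}+\ln|A|,\qquad W:=\sum_{a\in A}w_a=\gamma\ln T+|A|\ln|A|.$$
A distribution $p$ on cycles gives edge $a$ the frequency $\mu_p(a):=\sum_{C\ni a}p(C)/|C|$. The algorithm is shown in Figure 1. We make no claim about its running time.

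> Initially all cycles are active. **For** phases $i=1,2,\dots$ **do**
>
> 1. Choose $p$ on the active cycles to maximize $\sum_a w_a\ln\mu_p(a)$, where $a$ ranges over the edges of active cycles.
> 2. For each $C$ with $p(C)>0$, take a shortest path to $C$ and traverse $C$ exactly $\lceil 4^iWp(C)/|C|\rceil$ times.
> 3. Estimate the edge means from these traversals, and from them the means of the active cycles.
> 4. Deactivate each cycle whose estimate is more than $2\cdot2^{-i}$ below the largest estimate.

*Figure 1: Elimination of cycles.*

By Carathéodory's theorem, $p$ can be chosen to use at most $|A|$ cycles. We assume that this is done.

## 4. Online Regret Bounds

### 4.1. Upper Bounds

**Theorem 2.** *For every $G$ and $T\ge2$, the algorithm of Figure 1 satisfies*
$$\mathbb E R_T\le\min\Big\{\frac{128W}{\Delta},\ 23\sqrt{WT}\Big\}+O(|S||A|\log T).$$

*Proof.* Fix a phase $i$ and an active cycle $C$. Moving $p$ towards $C$ cannot increase the objective, so
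$$\sum_{a\in C}\frac{w_a}{|C|\,\mu_p(a)}\le W.$$
Each $a\in C$ satisfies $|C|w_a\ge\ln T+|C|\ln|A|$ and is sampled $n_a\ge4^iW\mu_p(a)$ times. Hence
$$\sum_{a\in C}\frac1{|C|^2n_a}\le\frac{4^{-i}}{\ln T+|C|\ln|A|}.$$
By Hoeffding's inequality, the estimate of $\rho(C)$ errs by more than $2^{-i}$ with probability at most $2T^{-2}|A|^{-2|C|}$. There are at most $|A|^l$ cycles of length $l$, and there are $O(\log T)$ phases. Such errors therefore contribute $O(1)$ to the expected regret.

If no such error occurs, optimal cycles stay active, and every cycle played in phase $i$ has gap at most $8\cdot2^{-i}$. Travel, rounding and an unfinished traversal cost $O(|S||A|)$ per phase. The rest of phase $i$ costs at most $8W2^i$.

For any $\varepsilon>0$, the latter costs sum to at most $128W/\varepsilon$ over the phases with $8\cdot2^{-i}\ge\varepsilon$. The cycles of all later phases cost at most $\varepsilon T$, and they cost nothing if $\varepsilon=\Delta$. Take $\varepsilon=\Delta$ or $\varepsilon=\sqrt{128W/T}$. □

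### 4.2. A Logarithmic Lower Bound

Call a learner *consistent* if $\mathbb E R_T\le T^{o(1)}$ for every choice of Bernoulli rewards on $G$. Let $J\le\log_2(4|S|)$ be the number of distinct values of $\lceil\log_2g(a)\rceil$.

**Theorem 3.** *For every $G$ with $\gamma>1$ and every sufficiently small $\Delta>0$, there are Bernoulli rewards with gap at least $\Delta$ on which every consistent learner has*
$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\ln T}\ge\frac{\gamma-1}{172\,J\Delta}.$$

*Proof.* Let $C^*$ be a shortest cycle of $G$. Its edges contribute exactly $1$ to $\gamma$. Hence there is a power of two $H\ge|C^*|$ such that
$$B:=\{a\notin C^*:H/2<g(a)\le H\}\quad\text{satisfies}\quad\frac{|B|}H\ge\frac{\gamma-1}{2J}.$$

A *route* is either a cycle sharing no state with $C^*$, or a path that uses no edge of $C^*$ and meets $C^*$ exactly in its two ends, which may coincide. Every $a\in B$ lies on a route of length at most $H$.

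Choose a distribution on these routes maximizing $\sum_{a\in B}\ln x_a$, where $x_a$ is the probability that the route contains $a$. Optimality gives $\sum_{a\in U\cap B}1/x_a\le|B|$ for each such route $U$. The left side has mean $|B|$, so equality holds on the support. Put $y_a:=H/(|B|x_a)$ on $B$ and $y_a:=0$ elsewhere. Then $\sum_{a\in U}y_a=H$ for every $U$ in the support.

Define $r(a):=\frac12-\Delta d_a$, where $d_a:=0$ on $C^*$ and otherwise
$$d_a:=1+y_a+|C^*|\cdot\mathbf 1\{a\text{ starts on }C^*\}.$$
Every cycle $C\ne C^*$ has $\sum_{a\in C}d_a\ge|C|$, so the gap is at least $\Delta$. If $n_a$ is the expected number of visits to $a$, then $\mathbb E R_T=\Delta\sum_a n_ad_a$.

Fix $U$ in the support, and note that $\sum_{a\in U}d_a\le3H$. Obtain $r'$ from $r$ by adding $4\Delta y_a$ on each $a\in U$. For small $\Delta$, all means lie in $[\frac14,\frac34]$. Closing $U$ along $C^*$ if necessary gives a cycle whose $r'$-mean exceeds $\frac12$.

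Let $E$ be the event that at most $\sqrt T$ steps use edges outside $C^*$. By consistency and (1), $E$ has probability $1-o(1)$ under $r$ and at most $T^{-1+o(1)}$ under $r'$. The chain rule and data processing for relative entropy (see [17]) give
$$\sum_a n_a\,\mathrm{kl}(r(a),r'(a))\ge\mathbb P_r(E)\ln\frac1{\mathbb P_{r'}(E)}-\ln2\ge(1-o(1))\ln T.$$
Since $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$ on $[\frac14,\frac34]$, the left side is at most $86\Delta^2\sum_{a\in U}n_ay_a^2$. Average over $U$ and use $x_ay_a=H/|B|$ to get
$$(1-o(1))\ln T\le86\Delta^2\frac H{|B|}\sum_{a\in B}n_ay_a\le86\Delta\frac H{|B|}\,\mathbb E R_T.\qquad\square$$

For $\gamma\ge2$, the coefficients of $\ln T/\Delta$ in Theorems 2 and 3 agree up to a factor $O(J)$. This factor is constant when the lengths $g(a)$ are comparable.

### 4.3. A Minimax Lower Bound

We first describe the subgraphs that make learning hard. A *bypass* of a cycle is a path that leaves the cycle by an edge not on it and rejoins it at another state, thereby skipping an arc. A *necklace* is a cycle together with $b\ge1$ bypasses such that

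- the skipped arcs share no edge, and
- the inner states of a bypass lie neither on the cycle nor on another bypass.

It is a *$\lambda$-necklace* if it has at most $\lambda b$ edges. For any set of bypasses, some cycle of the necklace uses exactly these. Every closed walk in the necklace goes all the way round, and so has at least $b$ edges.

The rewards of the bypasses will be drawn using the following lemma, which is proved in Appendix A.

**Lemma 4.** *For each integer $m\ge1$ there are probability measures $\nu_0$ on $[1,4m^2]$ and $\nu_1$ on $\{0\}\cup[1,4m^2]$ whose moments agree up to order $m$, with $\nu_1(\{0\})\ge\frac12$.*

**Lemma 5.** *Suppose $G$ contains state-disjoint $\lambda$-necklaces with $b$ bypasses in total. Then, for an absolute $c>0$ and all $T\ge|S|^3$,*
$$\mathcal R_T(G)\ge\frac{c\sqrt{bT}}{\lambda\ln^2(2b)}-10\sqrt T.$$

*Proof.* Fix a learner. We may assume that its expected regret never exceeds $\sqrt{bT}$. Let necklace $i$ have $b_i$ bypasses, and note that $b\le|S|$. Set
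$$m:=\lceil\log_2(100b)\rceil,\qquad K:=\lceil100T/b\rceil,\qquad\theta:=\frac1{16m^2\sqrt K}.$$

Call the first edge of each bypass *special*. Each special edge has its own parameter $\xi$ and pays Bernoulli rewards with mean $\frac12+\theta(1-\xi)$. The other necklace edges pay $\frac12$, and all remaining edges pay $0$.

Draw an index $I$ with $\mathbb P(I=i)=b_i/b$. Given $I$, the parameters are independent. Under $\mathbb P_0$ they all have law $\nu_0$. Under $\mathbb P_1$, those in necklace $I$ have law $\nu_1$ instead.

*The two laws are hard to distinguish.* Encode the first $K$ rewards of a special edge as $z\in\{\pm1\}^K$. Their density with respect to the uniform law is $\mathbb E\prod_j(1+2\theta(1-\xi)z_j)$, and $|2\theta(1-\xi)|\le(4K)^{-1/2}$. The Fourier coefficients of degree at most $m$ are the same under $\nu_0$ and $\nu_1$. By Cauchy–Schwarz and Parseval's identity, the total variation distance is at most
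$$\Big(\sum_{j>m}\binom Kj(4K)^{-j}\Big)^{1/2}\le2^{-m}\le\frac1{100b}.\tag{2}$$

*Under $\mathbb P_0$.* All means are at most $\frac12=\rho^*$. So the number $Z$ of steps outside the necklaces satisfies $\mathbb E_0Z\le2\sqrt{bT}\le2T/b$. Let $T_i$ be the number of steps in necklace $i$. The run is independent of $I$, so $\mathbb E_0(T_I/b_I)\le T/b$.

Between two visits to a special edge of necklace $I$, the learner either leaves the necklaces or takes at least $b_I$ steps in necklace $I$. More than $K$ visits to one such edge therefore imply $Z+T_I/b_I\ge K$. By Markov's inequality, this has probability at most $0.03$.

Under either law, $\sum_t(r_t-r(a_t))$ has second moment at most $T/4$. Its absolute value exceeds $5\sqrt T$ with probability at most $0.01$.

Let $E$ be the event that no special edge of necklace $I$ is visited more than $K$ times and that $\sum_tr_t\le T/2+5\sqrt T$. We have shown that $\mathbb P_0(E)\ge0.96$.

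*Under $\mathbb P_1$.* Whether $E$ occurs depends on the special edges of necklace $I$ only through their first $K$ rewards. So (2) gives $\mathbb P_1(E)\ge0.95$.

With probability at least $\frac12$, at least half of these edges have $\xi=0$. The cycle that uses exactly their bypasses then has mean at least $\frac12+\frac\theta{2\lambda}$. Hence, with probability at least $0.44$,
$$\bar R_T\ge\frac{\theta T}{2\lambda}-10\sqrt T.$$
In the remaining cases, $\bar R_T\ge-\sqrt T$ by (1). Thus $\mathbb E_1R_T\ge\theta T/(5\lambda)-10\sqrt T$, and some fixed choice of the parameters attains this bound. □

It remains to find the necklaces. Removing them one at a time does not work, since deleting a cycle may destroy all other cycles. We find them simultaneously by counting.

A randomized stationary policy assigns to each edge $a$ the probability $P(a)$ of choosing it in its initial state. Call $G$ *$N$-spread* if some such policy has an invariant distribution $\mu$ with
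$$\mu(s)\le1/N\ \text{ for all }s,\qquad P(a)\le\tfrac12\ \text{ for all }a\text{ starting in the support of }\mu.$$

We use Gurvits's extension of an inequality of Schrijver [18, 19]. If $Y$ is a nonnegative square matrix and $X$ is a doubly stochastic matrix that vanishes wherever $Y$ does, then
$$\ln\operatorname{per}Y\ge\sum_{i,j}\Big(X_{ij}\ln\frac{Y_{ij}}{X_{ij}}+(1-X_{ij})\ln(1-X_{ij})\Big).\tag{3}$$
Terms with $X_{ij}=0$ are zero.

**Proposition 6.** *Let $G$ be $N$-spread, and set*
$$L:=\lceil\log_2(2|S|^2)\rceil,\qquad\varepsilon:=\frac1{5000L^3},\qquad t:=\frac{\varepsilon^2N}{16L}.$$
*Then $G$ contains at least $t$ state-disjoint cycles, or it contains state-disjoint $16L$-necklaces with at least $\varepsilon N/(64L)$ bypasses in total.*

*Proof.* A *system* is a possibly empty set of state-disjoint cycles. Assume that every system has fewer than $t$ cycles, so that $t>1$. The policy never leaves the support of $\mu$, and we discard all other states. For a system $F$, let $|F|$ be its number of edges and $P(F):=\prod_{a\in F}P(a)$.

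*Step 1: there are many systems.* We claim that
$$\sum_FP(F)e^{\varepsilon|F|}\ge e^{\varepsilon^2N/4}.\tag{4}$$
Index a matrix $Y$ by $S\cup A$, with ones on the diagonal. For an edge $a$ from $s$ to $s'$, put $Y_{sa}:=e^\varepsilon P(a)$ and $Y_{as'}:=1$. All other entries are zero. The left side of (4) is $\operatorname{per}Y$.

Let $f_s:=\varepsilon N\mu(s)/2\le\varepsilon/2$ and $x_a:=f_sP(a)$. Define
$$X_{ss}:=1-f_s,\qquad X_{aa}:=1-x_a,\qquad X_{sa}:=X_{as'}:=x_a,$$
with zeros elsewhere. Since $\mu$ is invariant, $X$ is doubly stochastic. In (3), the row of an edge contributes zero. The row of a state $s$ contributes
$$\varepsilon f_s-(1-f_s)\ln(1-f_s)+\sum_{a\text{ leaving }s}(1-x_a)\ln(1-x_a)\ \ge\ \varepsilon f_s+f_s(1-f_s)-f_s\ \ge\ \frac{\varepsilon f_s}2.$$
Summing over $s$ proves (4).

*Step 2: many systems share a skeleton.* Order the states. Starting from its least state, cut each cycle of $F$ into *full* segments of length $L$, followed by a *last* segment of length between $1$ and $L$. The *skeleton* $\sigma$ of $F$ records, cycle by cycle, the ends $u_i,v_i$ and lengths $l_i$ of the segments. Let $M=M(\sigma)$ be their number. Put
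$$Q(\sigma):=\prod_{i=1}^MP^{l_i}(u_i,v_i),$$
where $P^l$ is the $l$-step transition matrix of the policy. We consider only skeletons with $Q(\sigma)>0$.

Given $\sigma$, let $\omega_1,\dots,\omega_M$ be independent walks of the policy, with $\omega_i$ conditioned to go from $u_i$ to $v_i$ in $l_i$ steps. The *trace* of a walk is its list of states without the final one. Let $\mathcal E$ be the set of tuples of walks, with these ends and lengths, whose traces are pairwise disjoint and free of repetitions. Every member of $\mathcal E$ forms a system. Writing $p(\sigma):=\mathbb P(\omega\in\mathcal E)$, we obtain from (4) that
$$\sum_\sigma Q(\sigma)\,p(\sigma)\,e^{\varepsilon LM(\sigma)}\ge e^{\varepsilon^2N/4}.\tag{5}$$

Call a full segment *rigid* if $P^L(u_i,v_i)<2^{1-L}$, and let $h(\sigma)$ count the rigid segments. We next show that
$$\sum_\sigma Q(\sigma)\,2^{h(\sigma)}\le e^{\varepsilon^2N/8}.\tag{6}$$
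There are at most $(|S|^2+1)^t\le e^{Lt}$ choices for the starting states and lengths of the cycles. Fix one choice, bound the factors of the last segments by $1$, and sum over the ends of the full segments one after another. Each summation contributes at most $1+|S|2^{1-L}\le1+1/|S|$, and there are at most $|S|$ of them. The total is at most $e^{Lt+1}\le e^{2Lt}$, which is (6).

By (5) and (6), some skeleton satisfies $p\,2^{-h}e^{\varepsilon LM}\ge e^{\varepsilon^2N/8}$. Fix it. Then
$$M\ge\frac{\varepsilon N}{8L},\qquad p\ge e^{-\varepsilon LM},\qquad h\le2\varepsilon LM.$$
There are fewer than $t\le\varepsilon M/2$ last segments. So at least $0.98M$ segments are full and not rigid. Each walk of length $L$ has unconditional probability at most $2^{-L}$. For each of these segments, two independent copies of $\omega_i$ therefore differ with probability at least $\frac12$.

*Step 3: two systems that rarely interfere.* Let $d(\omega)$ be the least number of walks that must be changed to bring $\omega$ into $\mathcal E$. Changing one walk changes $d$ by at most one. The bounded differences inequality [20] gives $p=\mathbb P(d=0)\le\exp(-2(\mathbb Ed)^2/M)$. Hence
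$$\mathbb Ed\le M\sqrt{\varepsilon L/2}=\frac M{100L}.\tag{7}$$

Draw independent tuples $\omega,\omega'$, and let $\bar\omega,\bar\omega'$ be nearest members of $\mathcal E$. Let $U$ be the set of indices changed in either tuple, so that $\mathbb E|U|\le2\,\mathbb Ed$. Say that $i\ne j$ *conflict* if the trace of $\bar\omega_i$ meets that of $\bar\omega'_j$, or the trace of $\bar\omega_j$ meets that of $\bar\omega'_i$. Each index has at most $2L$ conflicts. Let $Z$ be the number of conflicting pairs with both indices outside $U$.

Form a third tuple $\omega''$ by choosing $\omega_i$ or $\omega_i'$ with an independent fair coin for each $i$. It has the same law as $\omega$. Each pair counted by $Z$ has intersecting traces in $\omega''$ with probability at least $\frac14$. One walk of every such intersecting pair must be changed to reach $\mathcal E$, and each change serves at most $2L$ pairs. Thus $\mathbb EZ\le8L\,\mathbb Ed$.

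By (7), the expected number of indices that lie in $U$ or have a conflict is at most
$$(2L+1)\,\mathbb E|U|+2\,\mathbb EZ\le22L\,\mathbb Ed\le0.22M.$$
The expected number of full segments with $\omega_i\ne\omega'_i$ is at least $0.49M$. So for some outcome at least $M/4$ segments are *good*: they are full, have no conflict, and satisfy $\bar\omega_i\ne\bar\omega'_i$.

*Step 4: the necklaces.* Take the cycles formed by $\bar\omega$. For a good segment $i$, both $\bar\omega_i$ and $\bar\omega'_i$ are simple paths from $u_i$ to $v_i$. Follow $\bar\omega'_i$ from its first differing edge until it first returns to $\bar\omega_i$. As $\bar\omega'_i$ is simple, the return lies strictly after the departure. This gives a bypass of length at most $L$ that skips part of segment $i$. Its inner states avoid all the cycles because $i$ has no conflict, and they avoid all other bypasses because $\bar\omega'\in\mathcal E$.

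Discard the cycles in which fewer than one eighth of the segments are good. At least $M/8\ge\varepsilon N/(64L)$ bypasses remain. A remaining cycle with $b$ bypasses has at most $8b$ segments, so its necklace has at most $16Lb$ edges. □

**Theorem 7.** *There is an absolute $c>0$ such that every $N$-spread graph satisfies, for all $T\ge|S|^3$,*
$$\mathcal R_T(G)\ge\Big(\frac{c\sqrt N}{\ln^5(2|S|)}-10\Big)\sqrt T.$$

*Proof.* Use the notation of Proposition 6. If $t<2$, then $N=O(L^7)$, and for small $c$ the claim follows from (1). So let $t\ge2$.

Suppose there are $t'\ge t$ disjoint cycles. Let each step on cycle $i$ pull arm $i$ of a Bernoulli bandit, and let all other steps pay zero. A learner on $G$ then yields a bandit learner with no larger regret. Bandits with $2\le t'\le T$ arms have minimax regret $\Omega(\sqrt{t'T})$ [21], which here is $\Omega(\sqrt{NT}/L^{7/2})$.

Otherwise, apply Lemma 5 with $\lambda=16L$ and $|S|\ge b=\Omega(N/L^4)$. □

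**Corollary 8.** *There are absolute $c,c'>0$ with the following property. Let $G$ be balanced, with all degrees between $2$ and $k$, and let $|A|/k\ge c'\ln^{10}(2|S|)$. Then for $T\ge|A|^4$,*
$$\frac{c\sqrt{|A|T/k}}{\ln^5(2|S|)}\ \le\ \mathcal R_T(G)\ \le\ c'\sqrt{|A|T\ln T}.$$

*Proof.* In a balanced graph, the uniform policy has invariant distribution $\mu(s)=\deg(s)/|A|$. So $G$ is $(|A|/k)$-spread. Apply Theorems 7 and 2, using $\gamma\le|A|$. □

## 5. An Exception: Diamond Graphs

### 5.1. Setting

Let $D_0$ be a single edge. A *fork* consists of two copies of $D_d$ in parallel, called its *branches*. The graph $D_{d+1}$ consists of two such forks in series.

In this section a *path* runs from source to sink. The graph $D_d$ has $4^d$ edges, all its paths have length $2^d$, and it is the union of $2^d$ edge-disjoint paths. Its constituent copies of $D_j$ are called *$j$-blocks*. Treating them as edges turns $D_d$ into $D_{d-j}$.

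Identifying the source and sink of $D_d$ gives a balanced graph $G_d$ with $(4^d+2)/3$ states. For $d\ge1$, every degree is at least two and the average degree is less than three. The largest degree is $2^d$.

For edge labels $z$, let the *value* $V(z)$ be the largest average of $z$ along a path. Values of blocks and forks are defined in the same way. The *deficit* of a branch is the value of its fork minus its own value. Let $\Gamma_z(a)$ be the sum of the deficits of all branches containing the edge $a$. Induction on $d$ shows that along every path,
$$\text{average of }z=V(z)-\text{average of }\Gamma_z.\tag{8}$$

### 5.2. Estimating the Value from Few Paths

We begin without noise. *Inspecting* a path reveals the labels of all its edges, so $2^u$ inspections reveal all of $D_u$. We show that an arbitrarily small fraction of this number suffices to estimate the value.

**Lemma 9.** *For every $\eta>0$ and all sufficiently large $u$, there is a randomized procedure with the following property. For any labels $z$ in $[0,1]$ on $D_u$, it inspects at most $\eta2^u$ paths and returns $V(z)$ to within $\eta$ with probability at least $1-32^{-u}$.*

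*Proof.* Let $\theta\le\min\{\eta/6,1/2\}$ be a power of $\frac12$. Choose $v\ge2$ so large that $q:=\lceil v/\theta^3\rceil\le\theta2^v$. Set $m:=4^v/\theta^4$ and $h:=mv$. We first give a procedure on $D_h$ that uses at most $2\theta2^h$ inspections and returns $\hat V\in[0,V]$ with $\mathbb E\hat V\ge V-5\theta$.

*Most blocks are nearly constant.* Draw $j$ uniformly from $\{0,v,\dots,h-v\}$. Call a $(j+v)$-block $x$ *rough* if one of its $4^v$ constituent $j$-blocks $x'$ has $|V(x')-V(x)|>\theta$.

The mean of $V(x')$ is at most $V(x)$. With $\psi(y):=2y-y^2$, which increases from $0$ to $1$ on $[0,1]$, expanding $\psi$ at $V(x)$ gives
$$\operatorname{mean}_{x'}\big(V(x')-V(x)\big)^2\le\psi(V(x))-\operatorname{mean}_{x'}\psi(V(x')).$$
Averaged over $x$ and $j$, the right side telescopes to at most $1/m$. So the expected fraction of rough blocks is at most $4^v/(m\theta^2)=\theta^2$.

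*Sampling.* View each $(j+v)$-block $x$ as a copy of $D_v$. Draw $q$ independent uniform paths in it, and determine the values of all $j$-blocks on them. This takes $q2^j$ passes through $x$. Blocks in series are served simultaneously, so $q2^{h-v}\le\theta2^h$ inspections suffice in total.

*Flag* $x$ if two of the values found differ by more than $2\theta$. A flagged block is rough. For an unflagged block, let $\ell(x)$ be the least value found. Then $\ell(x)\le V(x)$.

On a fixed optimal path of $x$, at least a fraction $\theta$ of the $j$-blocks have value at least $V(x)-\theta$. Let $Y$ count how many of these a uniform path meets, so that $\mathbb EY\ge\theta$. The total overlap of the two paths is generation $v$ of a branching process with offspring law $\mathrm{Bin}(2,\frac12)$. Hence $\mathbb EY^2\le1+v/2\le v$, and $\mathbb P(Y>0)\ge\theta^2/v$.

All $q$ paths therefore miss these blocks with probability at most $e^{-1/\theta}\le\theta$. If some path meets one of them and $x$ is unflagged, then $\ell(x)\ge V(x)-3\theta$.

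*Flagged blocks.* Let $F$ be the fraction of flagged blocks, so that $\mathbb EF\le\theta^2$. Inspect $\theta2^h$ further paths, each time choosing one with the most unseen edges in flagged blocks. These maxima do not increase, and their sum is at most $F4^h$. Afterwards, such edges make up at most a fraction $F/\theta$ of any path.

Relabel all edges of an unflagged block $x$ with $\ell(x)$. In flagged blocks, keep the labels that were seen and set the others to zero. Let $\hat V$ be the resulting value. No $(j+v)$-block has gained value, so $\hat V\le V$. Evaluating the new labels along a fixed optimal path gives
$$\mathbb E(V-\hat V)\le3\theta+\theta+\mathbb EF/\theta\le5\theta.$$

*Amplification.* For $u>h$, run this procedure independently in all $h$-blocks of $D_u$. This takes at most $2\theta2^u$ inspections. Return the value of $D_{u-h}$ labelled with the estimates, which is at most $V(z)$.

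A fixed optimal path meets $2^{u-h}$ blocks. Their errors are independent, lie in $[0,1]$, and have mean at most $5\theta$. By Hoeffding's inequality, the final error exceeds $6\theta$ with probability at most $\exp(-2\theta^22^{u-h})$. This is at most $32^{-u}$ for large $u$. □

**Lemma 10.** *Lemma 9 also holds for real labels $y$, provided that the procedure is given labels $l$ with $|y(a)-l(a)|\le1$ for all $a$.*

*Proof.* Put $z:=y-l-\Gamma_l$. By (8), $V(y)=V(l)+V(z)$. Moreover $z\le1$ and $V(z)\ge-1$. Let $K:=1+8/\eta$ and $z^+:=\max\{z,-K\}$. We claim that
$$V(z)\le V(z^+)\le V(z)+\eta/2.$$

Only the second inequality needs proof. Take an optimal path for $z^+$, and call an edge *deep* if $\Gamma_l(a)>K-1$. Deep edges have $z^+\le2-K$, and all others have $z^+=z$. If a fraction $f$ of the path is deep, then $-1\le1-f(K-1)$, so $f\le\eta/4$.

Go through the forks of this path from the outside inwards. Wherever the accumulated $l$-deficit first exceeds $K-1$, cross that fork along an $l$-optimal path instead. This replaces exactly the deep edges, and their replacements have $z\ge-K$. The $z$-average of the new path is thus at least $V(z^+)-2f$, which proves the claim.

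Now apply Lemma 9 to $(z^++K)/(K+1)$ with parameter $\eta/(2K+2)$. □

By clipping labels, we may assume that the bound on the number of inspections holds even when the hypothesis on $l$ fails.

### 5.3. The Regret Bound

**Theorem 11.** *There are an integer $u\ge1$ and a constant $c$ such that, for every $d$ divisible by $u$ and every $T$,*
$$\mathcal R_T(G_d)\le c\sqrt{|A|^{1-\beta}\,T},\qquad\beta:=\frac1{2u}.$$

*Proof.* Take $u\ge5$ large enough for Lemma 10 with $\eta=2^{-17}$. Label the edges by their mean rewards. The reward of a *pass* through a block is the average of the rewards collected on it.

A *$(Q,\Lambda)$-probe* for $D_d$ is a procedure that, given any $n\ge1$, makes exactly $n$ passes and returns $\hat V\in[0,1]$ such that, for all reward distributions,

- $|\hat V-V|\le\sqrt{Q/n}$ with probability at least $1-16^{-u}$, and
- its *loss*, defined as $nV$ minus the expected total reward, is at most $\Lambda\sqrt{Qn}$.

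For $D_0$, the sample mean is a probe with $Q=2u$ and zero loss. We show that, for a constant $\Lambda\ge1$ depending only on $u$, a $(Q,\Lambda)$-probe for $D_d$ with $Q\ge1$ yields a $(Q',\Lambda)$-probe for $D_{d+u}$ with
$$Q':=2^{u-1}Q.$$

View $D_{d+u}$ as a copy of $D_u$ whose edges are $d$-blocks. Given $n$, put $\varepsilon:=\sqrt{Q'/n}$. If $\varepsilon\ge1$, any procedure works. Otherwise let $\varepsilon_j:=2^{j-1}\varepsilon$.

*Measurements.* Let $\varepsilon_j<1$. To *measure* a block at scale $j$, run its probe $8j+7$ times with $\lceil Q/\varepsilon_j^2\rceil$ passes each, and take the median. All blocks on a path can be measured simultaneously. Only the first measurement of a block at a given scale is used, so we may regard these measurements as drawn in advance.

A measurement is *wrong* if it errs by more than $\varepsilon_j$. This requires $4(j+1)$ of its probes to fail. So some block has a wrong measurement at scale $j$ with probability at most
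$$4^u\,2^{8j+7}\,16^{-4u(j+1)}\le16^{-2u(j+1)}.\tag{9}$$

The loss on a pass is the gap of the chosen path of blocks plus the average loss inside its blocks. Put $c_j:=128(j+1)2^{-j}$. Since $\lceil Q/\varepsilon_j^2\rceil\le16\cdot4^{-j}2^{-u}n$, measuring one path at scale $j$ costs at most
$$c_j2^{-j}2^{-u}n\ \text{ passes}\qquad\text{and}\qquad c_j2^{-u}\Lambda\sqrt{Q'n}\ \text{ in loss inside the blocks}.\tag{10}$$

*The new probe.* It has three stages.

1. For each $j\ge16$ with $\varepsilon_j<1$, in decreasing order, measure all remaining blocks at scale $j$. At most $2^u$ paths of the remaining graph are needed. Compute the values of the remaining branches from these measurements. Delete each branch whose computed value is more than $2\varepsilon_j$ below that of its sibling.
2. Apply Lemma 10 in units of $2\varepsilon_{16}$, treating each deleted branch as a second copy of its sibling. The labels $y$ are the measurements at scale $0$, taken on demand. The labels $l$ are those at scale $16$, or zero if $\varepsilon_{16}\ge1$. Output the result, clipped to $[0,1]$.
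3. Spend all remaining passes on one remaining path, running a single probe in each of its blocks.

We have $\sum_{j\ge16}c_j\le\frac18$ and $\eta c_0\le\frac18$. By (10), the first two stages use at most $n/4$ passes.

*Accuracy.* Suppose no measurement is wrong. Then only strictly inferior branches are deleted, so the value is unchanged. Also $|y-l|\le2\varepsilon_{16}$. If the procedure of Lemma 10 succeeds, the error is at most $\varepsilon_0+2\eta\varepsilon_{16}=\varepsilon$. By (9), the total failure probability is at most $2\cdot16^{-2u}+32^{-u}\le16^{-u}$.

*Loss.* Inside the blocks, the first two stages lose at most $\frac14\Lambda\sqrt{Q'n}$ by (10). The third loses at most $\Lambda\sqrt{Qn}\le\frac14\Lambda\sqrt{Q'n}$.

It remains to bound the gaps. Suppose the rounds of stage 1 down to scale $j'$ contain no wrong measurement. Then every remaining branch has deficit at most $4\varepsilon_{j'}$, and by (8) every remaining path has gap at most $4u\varepsilon_{j'}$. This bound is trivial if $\varepsilon_{j'}\ge1$.

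Let $X$ be the largest scale with a wrong measurement, and let $X:=0$ if there is none. By (9), $\mathbb E2^X\le2$. Count stage 3 as scale $0$. For a path used at scale $j$, the preceding bound applies with
$$j'=\max\{j+1,X+1,16\}\le j+X+16.$$
At most $c_j2^{-j}n$ passes are made at scale $j$. The gaps therefore contribute at most
$$\sum_{j\ge0}c_j2^{-j}n\cdot4u\,2^{j+15}\varepsilon\,\mathbb E2^X\le c'u\sqrt{Q'n}$$
for an absolute $c'\ge1$. Choosing $\Lambda:=2c'u$ completes the induction step.

Consequently $D_d$ has a probe with $Q=2u\,2^{d-d/u}$. On $G_d$, walk to the source and run this probe for as many complete passes as fit into the horizon. These passes cause expected regret at most
$$2^d\Lambda\sqrt{QT/2^d}=\Lambda\sqrt{2u\,|A|^{1-\beta}\,T}.$$
The other steps cost at most $\min\{T,2^{d+1}\}\le\sqrt{2|A|^{1/2}T}$. □

**Remark 12.** UCycle has regret $\Omega(\sqrt{|A|T})$ on $G_d$ for $d\ge10$ and large $T$. To see this, let one cycle pay $\theta:=\frac12\sqrt{|A|/T}$ on each edge, and let all other edges pay zero.

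At the start of an episode, UCycle selects a cycle maximizing the average of $r(a)+\alpha/\sqrt{n(a)}$, where $n(a)$ counts earlier visits and $\alpha\ge1$ does not depend on $a$. The graph is a union of edge-disjoint cycles of equal length, so by Jensen's inequality this maximum is at least $2\theta\alpha$. Hence $n(a)^{-1/2}$ has average at least $\theta$ on the selected cycle.

For large $T$, completed traversals of selected cycles take at least $T/2$ steps. The terms $n(a)^{-1/2}$ on these steps thus sum to at least $\sqrt{|A|T}/4$. Counts at most triple within an episode, so the same sum is at most $4\sqrt{2^dT}+4\sqrt{|A|Z}$, where $Z$ is the number of steps off the paying cycle. It follows that $Z\ge T/1024$, and the regret is $\theta Z$.

## 6. Conclusion

Whether a deterministic MDP behaves like a bandit with $|A|$ arms depends on the regime. For logarithmic regret the effective number of arms is $\gamma$, up to a logarithmic factor. For minimax regret it is $|A|$, up to logarithmic factors, on every balanced graph of bounded degree with at least two actions per state. It can be polynomially smaller when only the average degree is bounded.

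We have not found a formula for the minimax regret of an arbitrary graph. The constant $\beta$ in Theorem 11 is extremely small, and the true exponent for diamond graphs is open. Theorem 11 shows that Corollary 8 must depend on the largest degree $k$, but we do not know whether the factor $\sqrt k$ can be removed when all degrees are equal.

## A. Two Measures with Equal Moments

*Proof of Lemma 4.* Use the nodes $x_0:=1$ and $x_i:=4i^2$ for $1\le i\le m$. By Lagrange interpolation, every polynomial $f$ of degree at most $m$ satisfies
$$f(0)=\sum_{i=0}^mc_if(x_i),\qquad c_i:=\prod_{j\ne i}\frac{x_j}{x_j-x_i}.$$
Wallis's product gives $0<c_0=\prod_{j=1}^m\frac{4j^2}{4j^2-1}<\frac\pi2$. For $i\ge1$,
$$|c_i|=\frac2{4i^2-1}\cdot\frac{(m!)^2}{(m-i)!\,(m+i)!}\le\frac1{2i-1}-\frac1{2i+1},$$
so $\sum_{i\ge1}|c_i|\le1$.

The signed measure $\delta_0-\sum_ic_i\delta_{x_i}$ annihilates all polynomials of degree at most $m$. In particular, its positive and negative parts have the same mass, which is at most $(2+\pi/2)/2<2$. Normalize the positive part to obtain $\nu_1$ and the negative part to obtain $\nu_0$. □
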